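# THE TERMINATION PROBLEM FOR THE INDEPENDENT-FLOW ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract** In 1978 Fujishige gave three algorithms for flows whose supplies and demands are constrained by polymatroids, and left open whether they terminate for general data. We show that none of them need terminate. For data in $\mathbf Q(\sqrt5)$ termination is even undecidable. For the cycle-cancelling algorithm this holds on ordinary networks in which the cycle to be cancelled is always unique. For the two augmenting-path algorithms it holds when ties are broken by a suitable fixed order of the exchange arcs. On the other hand, the augmenting-path algorithms always terminate if ties are broken lexicographically along arbitrary fixed adjacency lists, as in breadth-first search. A maximum flow on $n$ vertices then takes $2^{\Theta(n)}$ augmentations in the worst case. Uniformly random tie-breaking can also take exponentially many.

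## 1. Introduction

An independent flow is a flow in a capacitated network whose supplies and demands are independent vectors of two given polymatroids. Fujishige [7] gave three algorithms for such flows:

- Algorithm (I') finds a maximum flow by augmenting along paths of the fewest arcs.
- Algorithm (I) is its minimum-cost version.
- Algorithm (II) cancels negative cycles of the fewest arcs.

He proved that they terminate for commensurable data and left the general case open.

For ordinary networks, Algorithm (I') is the method of Edmonds and Karp [4], which is polynomial however ties are broken. For polymatroids, Schönsleben [12] and Lawler and Martel [8] obtained a cubic bound on the number of augmentations by breaking ties lexicographically, using one fixed numbering of the elements. Cui and Fujishige [2] obtained a finite primal algorithm by selecting other cycles. These results modify the algorithms. They do not tell whether a modification is needed, and we know of no earlier answer to the original question.

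We first examine how an augmentation changes the auxiliary network, and then introduce a machine which the algorithms can be forced to simulate. From these we obtain the following results.

1. Algorithms (I) and (I') can run forever on twelve vertices and converge to an arbitrarily small fraction of the maximum flow value, even if ties are broken in favour of the widest path (Theorem 1).
2. Termination of Algorithm (II) is undecidable, even for ordinary minimum-cost flows on one fixed graph with no ties between cycles (Theorem 2). Termination of (I) and (I') is undecidable under a suitable fixed order of the exchange arcs (Theorem 3).
3. If ties are broken lexicographically, each vertex having its own fixed order of outgoing arcs, then (I) and (I') terminate. The worst case of (I') is then $2^{\Theta(n)}$ augmentations. Choosing the path uniformly at random, or renumbering the vertices at random before each augmentation, also has an exponential worst case (Theorems 4 and 5).

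Several ideas come from earlier work. Non-termination caused by the golden ratio goes back to Ford and Fulkerson [6] (see also Zwick [15]), and Queyranne [11] obtained non-termination for widest paths. In those examples the paths cannot all have the fewest arcs. Theorems 4 and 5 parallel the results of Tucker [13] and of Megiddo and Galil [9] on consistent labelling, and the doubling construction is in the spirit of Zadeh [14]. Disser and Skutella [3] and Fearnley and Savani [5] showed that flow and simplex algorithms can be made to solve NP-hard or PSPACE-hard problems. The simulation of counter machines by piecewise linear maps is standard (cf. [1]).

## 2. Definition of the Algorithms

All data are real numbers. A *polymatroid* $(E,\rho)$ is given by a monotone submodular function $\rho$ on $2^E$ with $\rho(\emptyset)=0$. Write $x(A)=\sum_{e\in A}x(e)$. A vector $x\ge0$ is *independent* if $x(A)\le\rho(A)$ for all $A\subseteq E$, and is a *base* if in addition $x(E)=\rho(E)$. For independent $x$ put

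$$c^+(x,u)=\min_{u\in A\subseteq E}\{\rho(A)-x(A)\},\qquad \tilde c(x,u,v)=\min_{u\in A\subseteq E-\{v\}}\{\rho(A)-x(A)\}.\tag{2.1}$$

The element $u$ is *saturated* if $c^+(x,u)=0$.

A *network* is a directed graph on a set $V$ of $n$ vertices, with at most one arc for each ordered pair. It has positive capacities $c$, and costs $\gamma$ admitting no negative directed cycle. Polymatroids $\rho_1,\rho_2$ are given on disjoint sets $V_1,V_2\subseteq V$ of entrances and exits. An *independent flow* $(s,f,t)$ consists of independent vectors $s,t$ of these polymatroids and a vector $f$ with $0\le f\le c$, whose net outflow is $s$ on $V_1$, $-t$ on $V_2$ and zero elsewhere. Its *value* is $s(V_1)$.

The *auxiliary network* has the vertex set $V\cup\{s^*,t^*\}$. It contains those of the following arcs whose capacity is positive.

- Each arc $a$ of the graph, with capacity $c(a)-f(a)$ and length $\gamma(a)$, and its reverse, with capacity $f(a)$ and length $-\gamma(a)$.
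- For $u,v\in V_1$ with $v$ saturated, $(u,v)$ with capacity $\tilde c_1(s,v,u)$.
- For $u,v\in V_2$ with $u$ saturated, $(u,v)$ with capacity $\tilde c_2(t,u,v)$.
- For $v\in V_1$, $(s^*,v)$ and $(v,s^*)$ with capacities $c_1^+(s,v)$ and $s(v)$.
- For $v\in V_2$, $(v,t^*)$ and $(t^*,v)$ with capacities $c_2^+(t,v)$ and $t(v)$.

Arcs of the first kind are called *ordinary*. All the others are called *exchange arcs* and have length zero.

The *size* of a path is the pair (length, number of arcs), and sizes are compared lexicographically. A *candidate* is a path from $s^*$ to $t^*$ of least size. To *augment* along a path or cycle is to send along it the least capacity of its arcs.

**(I)** Start from $f=0$. While there is a candidate, augment along one.

**(I')** Do the same with $\gamma=0$.

**(II)** Find a maximum independent flow by (I'). While the auxiliary network has a negative cycle, augment along one of the fewest arcs.

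From Theorems 1 to 3 of [7] we use the fact that every flow produced by (I) is independent and that its auxiliary network has no negative cycle.

We consider the following rules for choosing a candidate.

- The *widest rule* takes a candidate whose least capacity is greatest.
- A *priority rule* fixes a linear order of all possible exchange arcs. It takes a candidate containing the earliest exchange arc that lies on any candidate.
- A *list rule* fixes, for each vertex, a linear order of the arcs that may leave it. Write $P\prec Q$ if, at the vertex where the paths $P$ and $Q$ first part, the arc of $P$ is the earlier. The rule takes the $\prec$-first candidate.

In (I'), a list rule selects the path found by breadth-first search with the given adjacency lists.

## 3. Fundamental Properties of an Augmentation

Consider a flow produced by (I). For $A\subseteq E^*=V_1\cup V_2\cup\{s^*,t^*\}$ put $\sigma(A)=\sigma_1(A)+\sigma_2(A)$, where

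$$\sigma_1(A)=\begin{cases}\rho_1(V_1-A)-s(V_1-A)&(s^*\in A)\\ s(V_1\cap A)&(s^*\notin A),\end{cases}\qquad
\sigma_2(A)=\begin{cases}\rho_2(V_2\cap A)-t(V_2\cap A)&(t^*\notin A)\\ t(V_2-A)&(t^*\in A).\end{cases}$$

Up to a modular function, $\sigma_2(A)$ equals $\rho_2(V_2\cap A)$ for $t^*\notin A$ and $0$ otherwise. It is therefore submodular, because $\rho_2$ is monotone and submodular. The function $\sigma_1$ is the same construction applied to complements.

Thus $\sigma$ is nonnegative and submodular. The sets on which it vanishes, called *tight*, include $\emptyset$ and $E^*$ and are closed under union and intersection. Let $D(u)$ be the least tight set containing $u$. An augmentation by $\delta$ along $P$ changes $\sigma(A)$ by

$$\delta\,\bigl(\#\{\text{exchange arcs of }P\text{ entering }A\}-\#\{\text{exchange arcs of }P\text{ leaving }A\}\bigr).\tag{3.1}$$

For saturated $u$ we have $\tilde c(x,u,v)\le x(v)$, as is seen by deleting $v$ from a set attaining $c^+(x,u)=0$. It follows that every exchange arc $(u,v)$ has the capacity

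$$\min\{\sigma(A)\mid u\in A,\ v\notin A\}.\tag{3.2}$$

The only other pairs for which (3.2) is positive are the $(u,v)$ in $V_2$ for which $(u,t^*)$ and $(t^*,v)$ are arcs, and the $(u,v)$ in $V_1$ for which $(u,s^*)$ and $(s^*,v)$ are arcs. In this section we add these pairs as exchange arcs of length zero. Then $(u,v)$ is an exchange arc exactly when $v\in D(u)-\{u\}$.

The added arcs create no negative cycle, and they do not change the candidates. Indeed, let a path to $t^*$ use an added arc $(u,v)$ in $V_2$. Its part after $v$ closes a cycle with $(t^*,v)$ and so has nonnegative length. Hence going from $u$ directly to $t^*$ gives a smaller size. The case of $V_1$ is symmetric.

Now augment along a candidate $P$. Call an arc *old* if it is present before the augmentation, and *new* if it is present only afterwards. Let $d(v)$ be the least size of an old path from $s^*$ to $v$, and let $\varepsilon=(0,1)$ be the size of an exchange arc. Distinct vertices of $P$ have distinct values of $d$. Every cycle has positive size, so a walk of least size is a path.

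**Lemma 1.**

(a) Some arc of $P$ disappears.

(b) Let $(u,v)$ be an arc of size $\lambda$ after the augmentation, with $d(u)$ finite. Then $d(v)\le d(u)+\lambda$. If equality holds and the arc is new, then it is an exchange arc, and $P$ has an exchange arc $(u',v')$ with $d(u')=d(u)$ such that $(u,v')$ and $(u',v)$ are old exchange arcs.

Proof: All sets $D(\cdot)$ refer to the old flow. For $u\in E^*$ with $d(u)$ finite, let $L(u)$ be the union of the sets $D(u')$ over the exchange arcs $(u',v')$ of $P$ with $d(u')<d(u)$. This set is tight. We have $d<d(u)+\varepsilon$ on $L(u)$ and $d\le d(u)+\varepsilon$ on $D(u)$. Since $d(v')=d(u')+\varepsilon$ for the exchange arcs of $P$, the following holds.

(∗) If $T\supseteq L(u)$ and $d\le d(u)+\varepsilon$ on $T$, then an exchange arc $(u',v')$ of $P$ can enter $T$ only if $d(u')=d(u)$.

(a) Let $(u,v)$ be an arc of $P$ of least capacity $\delta$. If it is ordinary, it disappears. Otherwise let $A$ attain (3.2), and put $T=(A\cap D(u))\cup L(u)$. Submodularity gives $\sigma(T)\le\delta$. The arc $(u,v)$ leaves $T$, and by (∗) no exchange arc of $P$ enters $T$. By (3.1), $T$ becomes tight, so $(u,v)$ disappears.

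(b) Old arcs satisfy the inequality. A new ordinary arc is the reverse of an arc of $P$ and satisfies it strictly. So let $(u,v)$ be an exchange arc, and put $T=D(u)\cup L(u)$.

If no exchange arc of $P$ enters $T$, then $T$ stays tight and $v\in T$. The inequality follows. Equality implies $v\in D(u)$, so that the arc is old.

Otherwise, by (∗), the entering arc $(u',v')$ is unique and $d(u')=d(u)$. Then $v'\notin L(u)$, and so $v'\in D(u)$. By (∗) again, no exchange arc of $P$ enters $T\cup D(u')$. This set therefore stays tight and contains $v$, which gives the inequality. If equality holds and the arc is new, then $v\notin T$, so $v\in D(u')$. Q.E.D.

**Lemma 2.** An augmentation along $P$ does not decrease the size of the candidates. Suppose that the size is unchanged, and let $Q$ be a candidate after the augmentation.

(a) Every vertex of $Q$ lay on an old candidate in the same position.

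(b) If $P$ was chosen by a list rule, then $P\prec Q$.

Proof: Summing Lemma 1(b) along a path gives the first statement. It also shows that equality holds on every arc of $Q$.

From a vertex $w$ of $Q$, follow $Q$ until a new arc $(u,v)$ is met, if one ever is. Take the old arc $(u,v')$ of Lemma 1(b) instead, and continue along $P$. This gives an old walk $W(w)$ from $w$ to $t^*$ of size $d(t^*)-d(w)$, which proves (a).

By Lemma 1(a), $Q\ne P$. Let $(u,v)$ be the arc by which $Q$ first parts from $P$. It is old, since otherwise Lemma 1(b) would hold with $u'=u$ and show that it is old. Hence the common initial part, followed by $(u,v)$ and $W(v)$, is an old candidate. The rule preferred $P$ to it, so the arc of $P$ precedes $(u,v)$ in the list of $u$. Q.E.D.

## 4. Networks Associated with a Base

Our examples for (I) and (I') have a common form. Let $x^0$ be a base of a polymatroid $(E,\rho)$, and let $M>0$. A *standard network* has zero costs and the following parts.

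- The vertices are the elements of $E$, three vertices $a,b,z$, and possibly others.
- The only entrance is $a$, of rank $\rho(E)+M$.
- The exits are $E\cup\{z\}$, with $\rho_2(A)=\rho(A\cap E)+M|A\cap\{z\}|$.
- There is an arc $(a,e)$ of capacity $x^0(e)$ whenever $x^0(e)>0$, and an arc $(a,b)$ of capacity $M$.
- All other arcs, called *links*, have capacity $M$ and are not incident to $a$.

**Lemma 3.** Under any rule, the first augmentations saturate the arcs $(a,e)$, $e\in E$, and use no other ordinary arc. Let $\theta$ denote the amount sent after this *loading*. From then on:

(a) The restriction $x$ of $t$ to $E$ is a base, initially $x^0$. The exchange arcs within $V_2$ are the pairs $(u,v)$ in $E$ with $\tilde c(x,u,v)>0$, and this is their capacity.

(b) Every candidate begins with $s^*,a,b$ and ends with $z,t^*$. These three arcs have capacity $M-\theta$, and every link has capacity at least $M-\theta$.

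Proof: The paths $s^*,a,e,t^*$ with $e\in E$ have three arcs, and all other paths have more. As $x^0$ is independent, an augmentation along such a path saturates $(a,e)$. After the loading every element of $E$ is saturated. A path cannot return to $a$, and exchanges within $E$ preserve $x(E)$. The assertions follow. Q.E.D.

Consider now a simple undirected graph with vertex set $E$, and a number $W>0$. Let $\rho(A)$ be $W$ times the number of edges meeting $A$. This defines a polymatroid. A *splitting* assigns to each edge $pq$ two numbers $\varphi(p,q),\varphi(q,p)\ge0$ with sum $W$. It determines the vector $x(q)=\sum_p\varphi(p,q)$.

**Lemma 4.** The vector $x$ is a base, and $\tilde c(x,u,v)$ is the maximum value of a flow from $u$ to $v$ under the capacities $\varphi$. Sending $\delta$ along a path from $u$ to $v$ raises $x(u)$ by $\delta$, lowers $x(v)$ by $\delta$, and leaves the rest of $x$ unchanged. Here a step from $p$ to $q$ lowers $\varphi(p,q)$ and raises $\varphi(q,p)$ by $\delta$.

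Proof: We have $\rho(A)-x(A)=\sum_{p\in A,\,q\notin A}\varphi(p,q)$. The first sentence follows from this and the max-flow min-cut theorem. A step from $p$ to $q$ raises $x(p)$ and lowers $x(q)$ by $\delta$, which gives the second. Q.E.D.

## 5. Tree Machines

A *tree machine* consists of a tree with oriented edges and an ordered list of instructions. The edges are called *registers*, and each holds a nonnegative number. An *instruction* is a path in the tree, traversed in a specified direction. It increases the registers that it traverses along their orientation and decreases its other registers, of which there must be at least one.

An instruction is *enabled* if all the registers that it decreases are positive. Its *amount* is then the least of their contents, and *firing* it changes each of its registers by this amount. The machine repeatedly fires the first enabled instruction of the list. It stops when there is none.

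We write an instruction as its sequence of registers, with signs showing the changes. Our trees have a central vertex $O$. A *port* is an edge oriented from $O$ to a leaf. Put $\alpha\dot-\beta=\max(\alpha-\beta,0)$.

A *module* has five private registers, placed as follows on five new vertices:

$$g_1=(O,O_1),\quad g_2=(O_2,O_1),\quad g_3=(O_3,O),\quad g_4=(O_3,O_4),\quad g_5=(O_3,O_5).$$

It uses distinct ports $w,q,q',p,p'$, of which $w$ is called its *trigger*. Its list is the following.

1° $(w^-,g_1^+)$

2° $(g_1^-,g_3^-,g_4^+)$

3° $(g_2^+,g_1^-,q^+)$

4° $(g_3^+,g_1^+,g_2^-)$

5° $(g_4^-,g_3^+,q'^+)$

6° In an *adding* module, nothing. In a *subtracting* module, $(p^-,g_3^-)$. In a *passing* module, $(p^-,g_3^-,g_5^+)$ followed by $(g_5^-,g_3^+,p'^+)$.

7° $(g_3^-)$

Each of these is a path with the signs shown. The *targets* $q,q'$ may be omitted, in which case the corresponding path ends at $O$.

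**Lemma 5.** Run a module with $\alpha$ in its trigger and with empty private registers. For a passing module, assume that $p$ holds at most $\alpha$. Then each instruction fires at most once, with amount at most $\alpha$. The module stops with its trigger and private registers empty and with $\alpha$ added to each target. Moreover, a subtracting module replaces the content $\beta$ of $p$ by $\beta\dot-\alpha$, and a passing module moves the content of $p$ to $p'$.

Proof: Every instruction decreases the trigger or a private register, so nothing fires if $\alpha=0$. If $\alpha>0$, then 1°, 3°, 4°, 2°, 5° fire in this order, each with amount $\alpha$. The nonempty private registers after these firings are, respectively,

$$\{g_1\},\quad\{g_2\},\quad\{g_1,g_3\},\quad\{g_4\},\quad\{g_3\}.$$

Then 6° has the stated effect, and 7° empties $g_3$. Q.E.D.

A *straight-line map* is a map $F:\mathbf R_+^l\to\mathbf R_+^l$ computed from its arguments by a finite sequence of operations $+$ and $\dot-$. Such a map is positively homogeneous. Write $|x|$ for the sum of the components of $x$.

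**Lemma 6.** From a program for a straight-line map $F$ one can construct, in polynomial time, an integer $K$ and a tree machine with $l+1$ input ports which no instruction increases, with the following property. Let the input ports hold $x_1,\dots,x_l,|x|$, and let all other registers be empty. Then the machine evaluates the program successively on $x,F(x),F^2(x),\dots$, and stops if and only if one of these vectors is zero. The sum of all its amounts is at most $K\sum_{j\ge0}|F^j(x)|$.

Proof: Take ports $y_i,y_i',w_i$ $(1\le i\le l)$ and $\tau$. The list has four consecutive parts.

(i) Instructions of two registers each, which move the inputs to $y_1,\dots,y_l,\tau$.

(ii) For $i=1,\dots,l$, a passing module with trigger $w_i$ which moves $y_i$ to $y_i'$. For $i<l$ it has the target $w_{i+1}$.

(iii) Modules which, in the order of the program, compute $F(x)$ and $|F(x)|$ from the contents $x$ of the ports $y_i'$, and put the results into the ports $y_i$ and $\tau$.

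(iv) The instruction $(\tau^-,w_1^+)$.

In (iii), values are copied or discarded by adding modules with two targets or none, so that each value is used exactly once. A sum is formed by two adding modules with a common fresh target. A difference is formed by a subtracting module, followed by an adding module which moves the result to a fresh port.

After (i) has finished, the ports $y_i$ hold $x$, the port $\tau$ holds $|x|$, and all else is empty. If $x=0$, the machine stops. Otherwise only (iv) is enabled, and it fires.

A module whose trigger and private registers are empty has no enabled instruction. No module increases the trigger of an earlier one. Hence the modules now run to completion one after another, as in Lemma 5. The assumption on the passing modules holds because $x_i\le|x|$.

The machine then is in the same situation with $F(x)$ in place of $x$. In this round each instruction has fired at most once. Each amount was at most $2^h|x|$, where $h$ is the number of operations used to compute $F$ and $|F|$. This gives $K$. Q.E.D.

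From now on let $r=(\sqrt5-1)/2$, so that $1-r=r^2$ and $1/2<r<1$.

**Lemma 7.** There are a tree machine, an integer $K_0$, and initial contents depending on a positive integer $k$, with the following properties.

(a) Each initial content is an affine function of $k$ with coefficients in $\mathbf Z[r]$. It is either always zero or always positive, and in the latter case no instruction increases that register.

(b) The initial contents and all the amounts of the run, whether it is finite or infinite, sum to less than $K_0k$.

(c) The set of $k$ for which the machine stops is undecidable.

Proof: There is a counter machine for which it is undecidable whether it halts when started with $k$ in its first counter and zero in the others [10]. Each line of its program is of one of three kinds:

- it increments a counter and jumps;
- it branches on whether a counter is zero, and decrements the counter if it is not;
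- it halts.

We may assume that the counters are emptied before halting. Represent a configuration by a vector $Z=(\xi,\eta)$, where $\xi$ is the unit vector of the current line and $\eta$ lists the counters.

For a line $i$ which tests counter $j$, put $\xi_i^0=\xi_i\dot-\eta_j$ and $\xi_i^1=\xi_i\dot-\xi_i^0$. These indicate its two branches. The next value of $\xi_{i'}$ is the sum of those indicators $\xi_i,\xi_i^0,\xi_i^1$ which lead to line $i'$. The next value of $\eta_j$ is obtained by adding the $\xi_i$ of the lines which increment it and subtracting the $\xi_i^1$ of the lines which test it. Thus one step is a straight-line map $G$. Its iterates $Z_j=G^j(Z_0)$ satisfy $|Z_j|\le k+1+j$, and reach zero exactly when the counter machine halts.

To make the total amount finite, put

$$F(X,Y)=\bigl(G(Y),\,G(X\dot-Y)\bigr),\tag{5.1}$$

with $\dot-$ taken componentwise. By homogeneity and $1-r=r^2$,

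$$F^j(Z_0,rZ_0)=(r^jZ_j,\ r^{j+1}Z_j).\tag{5.2}$$

Hence $\sum_j|F^j(Z_0,rZ_0)|\le2\sum_jr^j(k+1+j)=O(k)$. Apply Lemma 6 to $F$. Q.E.D.

## 6. Non-Termination and Undecidability

We begin with a small example, which does not use tree machines.

**Theorem 1.** For every integer $M\ge4$ there is a network with twelve vertices, zero costs, integer-valued rank functions and capacities in $\mathbf Z[r]$, on which (I) and (I') with the widest rule do not terminate. The flow values stay below $10$, while the maximum value is $6+M$.

Proof: Take the hexagon with vertices $u_1,u_2,u_3,v_1,v_2,v_3$ and edges $u_iv_j$ $(i\ne j)$, with the polymatroid of Lemma 4 for $W=1$. We use splittings of the form

$$\varphi(u_i,v_j)=\varphi(u_j,v_i)=\mu_h\qquad(\{i,j,h\}=\{1,2,3\}).\tag{6.1}$$

Let $x^0$ be given by $(\mu_1,\mu_2,\mu_3)=(1,r,0)$. Form the standard network whose links are the arcs $(b,u_i)$ and $(v_i,z)$, together with a path of four arcs from $b$ to $z$ through three further vertices. This path shows that the maximum value is $6+M$.

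We claim that $m$ augmentations after the loading, the base is given by (6.1) with

$$\{\mu_1,\mu_2,\mu_3\}=\{r^m,\ r^{m+1},\ 0\},\qquad\theta=2(r+r^2+\dots+r^m).\tag{6.2}$$

Assume this for $m$. The hexagon has two paths between any two vertices, and Lemma 4 gives

$$\tilde c(x,u_h,v_h)=2\min(\mu_i,\mu_j),\qquad\tilde c(x,u_i,v_j)=\mu_h.\tag{6.3}$$

Indeed, the two paths from $u_h$ to $v_h$ each have the capacities $\mu_i,\mu_j,1-\mu_h$, and $\mu_h=0$ if $\mu_i,\mu_j>0$. The long path from $u_i$ to $v_j$ has all of $\mu_1,\mu_2,\mu_3$ among its capacities, and so carries nothing.

The candidates are the paths $s^*,a,b,u,v,z,t^*$ with $(u,v)$ of positive capacity in (6.3). They have six arcs, whereas the path through the three further vertices has seven.

Let $\mu_h=0$. Since $2\sum_{m\ge1}r^m=2/r<4\le M$, the candidate through $(u_h,v_h)$ has capacity $2r^{m+1}$. Every other candidate has capacity at most $r^m<2r^{m+1}$. So the rule takes $(u_h,v_h)$. This sends $r^{m+1}$ along both paths of the hexagon, which lowers $\mu_i,\mu_j$ and raises $\mu_h$ by $r^{m+1}$. As $r^m-r^{m+1}=r^{m+2}$, we obtain (6.2) for $m+1$.

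The run is therefore infinite, and the flow value is always $6+\theta<10$. Q.E.D.

The first step of (II) can fail in the same way. The next theorem concerns the cancelling of cycles itself. Its rank functions are modular, so it deals with ordinary minimum-cost flows.

**Theorem 2.** There is a fixed graph with fixed entrances, exits and costs in $\{0,1\}$, and with capacities and modular rank functions that are affine in a positive integer $k$ with coefficients in $\mathbf Z[r]$, such that the following hold.

(a) The first step of (II) ends with the same flow under every rule. In every later iteration the negative cycle of the fewest arcs is unique.

(b) The set of $k$ for which (II) terminates is undecidable.

Proof: Take the machine of Lemma 7, with $N$ registers and instructions $\pi_1,\dots,\pi_m$. Let $|\pi_i|$ be the number of registers in $\pi_i$. Put $M=K_0k$ and $L=N+m$.

An initially empty register becomes an arc of capacity $M$ with the same orientation, and its content is the flow on this arc. An initially positive register becomes an arc of the opposite orientation, whose capacity is the initial content, and its content is the unused capacity. In both cases the auxiliary arc in the decreasing direction has the content as its capacity.

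For each $i$ add an entrance $a_i$, an exit $z_i$, and the following arcs, all of capacity $M$:

- an arc $(a_i,z_i)$ of cost $1$;
- a path of $L+N+i-|\pi_i|$ arcs from $a_i$ to the first vertex of $\pi_i$, and a path of $L$ arcs from the last vertex of $\pi_i$ to $z_i$ (the two *connectors*);
- a path of $3L+i$ arcs from $a_i$ to $z_i$ (the *bypass*).

The inner vertices of these paths are new, and all other costs are zero. Both rank functions are $A\mapsto M|A|$.

The first step of (II) sends $M$ along each path $s^*,a_i,z_i,t^*$, in some order. Afterwards no arc leaves $s^*$ or enters $t^*$, and no exchange arc joins two vertices of the graph.

A negative cycle must contain a reversed arc $(z_i,a_i)$. It leaves $a_i$ by the bypass or by a connector, so there are three cases.

(A) It consists of $(z_i,a_i)$, the two connectors and $\pi_i$. It then has $2L+N+i+1\le3L+1$ arcs.

(B) It consists of $(z_i,a_i)$ and the bypass. It then has $3L+i+1$ arcs, a number between $3L+2$ and $4L$.

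(C) It uses both connectors of $i$ and leaves the tree between them. It then uses both connectors of some other index as well, and has more than $4L$ arcs.

Suppose that (II) has so far followed the machine. By Lemma 7(b), the cycle of kind (A) for $i$ is present exactly when $\pi_i$ is enabled. Hence the first enabled instruction gives the unique negative cycle of the fewest arcs. By Lemma 7(b) again, the least capacity on this cycle is the amount of that instruction. So (II) continues to follow the machine, and runs forever if the machine does.

If the machine stops, no cycle of kind (A) is present. The cycles of kind (B) are then cancelled in the order $i=1,\dots,m$, each being the unique choice. Each cancellation empties $(a_i,z_i)$ and leaves the registers unchanged. After this no arc of negative length remains, and (II) terminates. Now (b) follows from Lemma 7(c). Q.E.D.

**Corollary.** For integer data written in binary, it is PSPACE-hard to decide whether the flow returned by (II) saturates a given arc. This holds even for modular rank functions, costs in $\{0,1\}$, and networks satisfying (a) of Theorem 2.

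Proof: Take a Turing machine which uses polynomial space and always halts, and an input for it. Encode its configurations as $0$–$1$ vectors with an additional coordinate $\omega=1$. Negation is $\omega\dot-\alpha$, and conjunction is $\alpha\dot-(\omega\dot-\beta)$. So a straight-line map of polynomial size sends each configuration to the next, and sends halting configurations to zero. Let its program also compute, and then discard, a bit telling whether the configuration is accepting.

Apply Lemma 6 and the construction of Theorem 2. A sufficiently large integer $M$ has polynomially many bits. Let $\pi_i$ be instruction 1° of the module which discards that bit. The final flow on the bypass of $i$ is $M$ minus the total amount of $\pi_i$. Thus the bypass is saturated exactly when the input is rejected. Q.E.D.

**Theorem 3.** There are a fixed graph with fixed entrances, exits and zero costs, a fixed priority rule, and capacities and rank functions that are affine in a positive integer $k$ with coefficients in $\mathbf Z[r]$, such that the set of $k$ for which (I) or (I') terminates under this rule is undecidable.

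Proof: Take the same machine and $M=K_0k$. For $i\le m$, attach a new leaf $u_i$ to the first vertex of $\pi_i$ and a new leaf $v_i$ to its last vertex. Attach two more leaves $u_{m+1},v_{m+1}$ to $O$. On the enlarged tree take the polymatroid of Lemma 4 with $W=2M$.

Split each new edge equally. For a register oriented from $p$ to $q$, let $\varphi(q,p)$ be its content. The initial contents thus give a base $x^0$. Form the standard network with the links $(b,u_i)$ and $(v_i,z)$. Let the priority order begin with

$$(u_1,v_1),\ (u_2,v_2),\ \dots,\ (u_{m+1},v_{m+1}).$$

Suppose that the algorithm has followed the machine since the loading. The arc $(u_{m+1},v_{m+1})$ has capacity $M$, so the candidates have the form $s^*,a,b,u_i,v_j,z,t^*$.

For $i\le m$, Lemma 4 shows that $\tilde c(x,u_i,v_i)$ is the minimum of the contents decreased by $\pi_i$ and of certain numbers not less than $M-\theta$. So the rule chooses $(u_i,v_i)$ for the first enabled instruction $\pi_i$. Its amount is less than $M-\theta$ by Lemma 7(b). By Lemmas 3 and 4, the augmentation changes the base exactly as the firing changes the splitting.

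If the machine stops, the rule chooses $(u_{m+1},v_{m+1})$. This saturates $(a,b)$, and the algorithm terminates. Thus it terminates exactly when the machine stops. Q.E.D.

## 7. Breadth-First and Random Rules

**Theorem 4.** With any list rule, (I) and (I') terminate on every network with real data. Algorithm (I') makes at most $n\,5^n$ augmentations.

Proof: Call a maximal sequence of augmentations along paths of one size a *phase*. The sizes do not decrease, by Lemma 2, and only finitely many sizes are possible. Within a phase the chosen paths increase strictly in the order $\prec$, by Lemma 2(b). Hence the run is finite.

In (I') there are at most $n$ phases. By Lemma 2(a), a vertex occupies the same position on all the candidates of one phase that contain it. The sets of vertices in the different positions are therefore disjoint, and the product of their cardinalities is at most $3^{n/3}$. At most three auxiliary arcs lead from one vertex of $V$ to another. So a phase has at most $3^{n/3}3^n<5^n$ augmentations. Q.E.D.

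The exponential form of this bound cannot be improved, and the simplest random choices do not help.

**Theorem 5.** For every $k\ge1$ there are networks with $n=6k+3$ vertices, zero costs and integer data of $O(k)$ bits on which (I') behaves as follows.

(a) On the first network, a suitable list rule makes more than $2^k$ augmentations.

(b) On the second, each of the following two rules makes more than $\frac12(4/3)^{k-1}$ augmentations with probability at least $\frac12$. One chooses a candidate uniformly at random. The other draws a new uniformly random numbering of the vertices before each augmentation and takes the lexicographically first candidate.

Proof: Put $M=2^k$. For $j=1,\dots,k$ let $E_j$ be the union of the two groups

$$K_j^i=\{u_j^i,\ v_j^{i0},\ v_j^{i1}\}\qquad(i=0,1).$$

Fix integers $w_j$ with $1\le w_j\le M$. A nonempty subset of $E_j$ has rank $4M+w_j$ if it lies in $K_j^0$, rank $4M$ if it lies in $K_j^1$, and rank $8M$ otherwise. Let $\rho$ be the direct sum of these polymatroids. Let $x^0$ be $0$ on the vertices $u$ and $2M$ on the vertices $v$. Form the standard network with the links

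$$(b,u_1^0),\qquad(v_j^{ih},u_{j+1}^h)\quad(j<k),\qquad(v_k^{ih},z).$$

Put $\sigma_j^i=\rho(K_j^i)-x(K_j^i)$. After the loading we always have $\sigma_j^0+\sigma_j^1=w_j$, and initially $\sigma_j^0=w_j$. Every vertex $v$ keeps $x(v)\ge M$. Hence (2.1) gives

$$\tilde c(x,u_j^i,v_j^{ih})\ge M,\qquad\tilde c(x,u_j^i,v_j^{1-i,h})=\sigma_j^i.\tag{7.1}$$

Call the arcs of the second kind *crossing*. Sending $\delta$ along such an arc moves $\delta$ from $\sigma_j^i$ to $\sigma_j^{1-i}$.

No exchange arc joins different sets $E_j$. So, while $\theta<M$, the candidates are exactly the paths which pass through each $E_j$ in turn by one arc of (7.1).

(a) Take $w_j=2^{k-j}$. Let the list of $u_j^i$ begin with the exchange arc to $v_j^{1-i,0}$, followed by the exchange arc to $v_j^{i1}$. We show that the algorithm counts in binary. For an integer $\theta<M$ write $\theta=\sum_j\beta_jw_j$ with $\beta_j\in\{0,1\}$, and put $\beta_0=0$. We claim that

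$$\sigma_j^{\beta_{j-1}}=w_j\dot-(\theta\bmod 2w_j)\qquad(j=1,\dots,k).\tag{7.2}$$

This holds for $\theta=0$. Assume it for $\theta$. The right side is positive exactly when $\beta_j=0$. By induction on $j$, the chosen path enters $E_j$ at $u_j^{\beta_{j-1}}$ and crosses exactly when $\beta_j=0$.

For the last $j$ with $\beta_j=0$, the crossing arc has capacity $1$. If there is no such $j$, then $M-\theta=1$. All capacities are integers, so the amount sent is $1$.

Let $\theta+1<M$. If $2w_j$ does not divide $\theta+1$, then $\beta_{j-1}$ is unchanged and (7.2) persists. If it does, then $\sigma_j^{\beta_{j-1}}=0$, the other slack is $w_j$, and the digit $\beta_{j-1}$ changes. Again (7.2) persists. Thus exactly $2^k$ augmentations follow the loading.

(b) Take all $w_j=1$. A candidate with a crossing arc then carries at most $1$. For each $j$, crossing arcs leave at least one of $u_j^0,u_j^1$.

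A candidate is specified by independent choices: the vertex at which it enters each $E_j$ with $j\ge2$, whether it crosses in each $E_j$, and its last index $h$, subject only to crossing being available at the vertex entered. For each $j\ge2$ there are at least three possibilities for the entry vertex and the crossing together, and two of them do not cross. So a uniform candidate has no crossing arc with probability at most $(2/3)^{k-1}$.

Under a random numbering, the arc taken at $u_j^i$ is uniform among the two or four available arcs, independently of the earlier choices. Its index $h$ is uniform and independent of whether it crosses. Hence for $j\ge2$, given that the path has not yet crossed, it crosses in $E_j$ with probability at least $1/4$. It has no crossing arc with probability at most $(3/4)^{k-1}$.

Put $T=\lfloor\frac12(4/3)^{k-1}\rfloor<M$. Under either rule, with probability at least $\frac12$, the first $T$ paths after the loading all have a crossing arc. In that case $\theta\le T<M$, and at least one more augmentation follows. Q.E.D.

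A run of (I) in which no tie occurs agrees with every list rule, and is finite by Theorem 4. Ties are therefore indispensable in Theorems 1 and 3, in contrast with Theorem 2.

We have not determined whether it is decidable, for a given network with data in $\mathbf Q(\sqrt5)$, that (I') terminates under *every* choice of candidates.
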